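# Counting Dimensions: A Short Proof That Sparsity Identifies the Causes of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A world action model encodes a scene into latent variables and generates actions from some of them. Cheng et al. (2026) proved that, under nondegeneracy and support sparsity, the variables it acts on are an invertible function of the true causes of the action, and the dependency structure is recovered up to a permutation. Their proof matches true and estimated coordinates through a determinant expansion, uses the matching to make a Jacobian block triangular, and inverts it blockwise. We prove the same theorem under the same hypotheses, with one dimension count in place of these three steps. The count shows that the Jacobian of the change of variables maps one coordinate subspace onto another. Reading this equality in both directions identifies the action-relevant block, with no matching of coordinates. The permutation follows separately by comparing the sizes of finite sets.

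## 1 Introduction

A robot that pours water must respond to the positions of the jug and the cup. Its camera also records the wallpaper, which matters for predicting the next image and has no bearing on the motion. A model trained for both purposes may store the cup and the wallpaper in the same latent coordinates, because any invertible change of coordinates can be undone by its decoder and its action head. Cheng et al. (2026) show that, under a nondegeneracy assumption, a sparse action head excludes such mixing. Their main result, Theorem 2, identifies the causes of the action as a block. It rests on their Theorem 1, which identifies the dependency structure.

Their proof follows a method developed for sparse nonlinear ICA (Lachapelle et al., 2022; Zheng et al., 2022). A span condition forces zeros in the Jacobian of the change of coordinates. A nonzero term of its determinant then matches true with estimated coordinates (see Lachapelle et al., 2023, Lemma B.1), and sparsity makes the matched supports equal. Zheng et al. (2026a) pass from matched supports to the block of variables relevant to a single task. Zheng et al. (2026b) identify the dependency structure under a similar assumption and study the Venn diagram of the supports.

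Block recovery also needs zeros in the inverse Jacobian, which Cheng et al. obtain by block inversion. Lachapelle and Lacoste-Julien (2022) and Lachapelle et al. (2024, Props. 4 and 5) instead show that the invertible matrices with the relevant zero pattern form a group. The latter work treats a zero pattern as the invariance of a coordinate subspace, and it is the closest precedent for our dimension count. These arguments are applied after the coordinates have been matched, although recovering a block does not require pairing up its coordinates. It is therefore natural to ask:

<p align="center"><em>Can the causes of an action be identified without first matching coordinates?</em></p>

We show that they can. Nondegeneracy says that the Jacobian maps the subspace of true parents into the subspace of estimated parents (Prop. 1). Sparsity forces the dimensions to agree, so the map is onto (Prop. 2). The structure (Thm. 1) and the block (Thm. 2) are then separate consequences of this equality. The use of the span condition and the final passage from vanishing derivatives to functions are as in Cheng et al., and we reprove both. The simplification lies between them, as Appendix B.1 details. Matching subspaces before coordinates has an analogue in linear dictionary learning (Hillar and Sommer, 2015).

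## 2 Problem setup

**Processes and regularity.** We work in the setting of Cheng et al. (2026, Section 2) at a single time step. A true process and an estimated process generate the same observation $o\in\mathbb R^{d_o}$ and action $a\in\mathbb R^{d_a}$ from latent states $s,\hat s\in\mathbb R^n$ and shared noise $\eta$:

$$
o=f(s)=\hat f(\hat s),\qquad a=\pi(s,\eta)=\hat\pi(\hat s,\eta). \tag{1}
$$

The maps $f$ and $\hat f$ are $C^1$ diffeomorphisms onto a common image, $\pi$ and $\hat\pi$ are $C^1$ in the state, and $s$ has an everywhere positive density. Thus $\hat s=\phi(s)$, where $\phi=\hat f^{-1}\circ f$ is a $C^1$ diffeomorphism of $\mathbb R^n$. The Jacobian $P(\hat s)=J_{\phi^{-1}}(\hat s)$ has inverse $J_\phi(s)$. As in the source, $J_\pi$ and $J_{\hat\pi}$ are Jacobians in the state with $\eta$ held fixed.

**Supports and the compact state.** For a constant matrix or vector $A$, let $\mathcal I(A)$ be the set of its nonzero positions. For a function of the state, let it be the set of positions that are nonzero with positive probability. Our Jacobians are continuous, and nonempty open sets have positive probability under both $s$ and $\hat s$. Hence *a Jacobian entry outside the support vanishes everywhere*.

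The parents of action dimension $i$ are $I_i=\{j:(i,j)\in\mathcal I(J_\pi)\}$. For $K\subseteq[d_a]$, put $I_K=\bigcup_{i\in K}I_i$, and let $I_{\mathrm A}=I_{[d_a]}$. Define $\hat I_i$, $\hat I_K$ and $\hat I_{\mathrm A}$ from $\hat\pi$ in the same way. The *action-relevant block* is $s_{I_{\mathrm A}}$, and the *compact state* is $C=\hat s_{\hat I_{\mathrm A}}$.

**Coordinate subspaces.** For $S\subseteq[n]$, let $E_S$ be the space of row vectors in $\mathbb R^n$ that vanish outside $S$. Then $\dim E_S=|S|$ and $E_S+E_T=E_{S\cup T}$. For an $n\times n$ matrix $A$, the space $E_SA$ is spanned by the rows of $A$ indexed by $S$, so

$$
E_SA\subseteq E_T\quad\Longleftrightarrow\quad A_{jk}=0\ \text{ for all } j\in S,\ k\notin T. \tag{2}
$$

## 3 Theory

The setting of Section 2 is assumed throughout. Proposition 1 and Theorems 1 and 2 contain the results with the same numbers in Cheng et al. (2026). Complete proofs are in Appendix A.

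### 3.1 Inclusion without sparsity

The nondegeneracy hypothesis is that of the source's Proposition 1.

**Assumption 1.** For each $i\in[d_a]$ there are states $s^{(1)},\dots,s^{(|I_i|)}$ and a matrix $M$ with $\mathcal I(M)=\mathcal I(P)$ such that the rows $v_l=J_\pi(s^{(l)})_{i,\cdot}$ are linearly independent and

$$
\mathcal I(v_lM)\subseteq\mathcal I\big(J_{\hat\pi}(\phi(s^{(l)}))_{i,\cdot}\big)\qquad\text{for every } l.
$$

**Proposition 1.** *Under Assumption 1, for every $i\in[d_a]$ and $\hat s\in\mathbb R^n$,*

$$
E_{I_i}P(\hat s)\subseteq E_{\hat I_i}. \tag{3}
$$

*In particular, $|I_i|\le|\hat I_i|$.*

**Proof sketch.** The matrix $M$ sends a basis of $E_{I_i}$ into $E_{\hat I_i}$. By (2), this property depends only on the zeros of $M$, which $P$ shares.

**Discussion on assumptions.** The matrix $M$ may be singular and may depend on $i$. It serves only to record zeros, and all dimensions are counted with the invertible matrix $P(\hat s)$.

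### 3.2 Equality under support sparsity

The sparsity constraint of Cheng et al. is $\|\mathcal I(J_{\hat\pi})\|_0\le\|\mathcal I(J_\pi)\|_0$, where $\|\cdot\|_0$ denotes cardinality. Counted by rows, it reads

$$
\sum_i|\hat I_i|\le\sum_i|I_i|. \tag{4}
$$

**Proposition 2.** *Under Assumption 1 and (4), for every $K\subseteq[d_a]$ and $\hat s\in\mathbb R^n$,*

$$
E_{I_K}P(\hat s)=E_{\hat I_K}. \tag{5}
$$

**Proof sketch.** By (4), the two sides of (3) have equal dimension. They therefore coincide, and we sum over $i\in K$.

**Theorem 1.** *Under Assumption 1 and (4), some permutation $\rho$ of $[n]$ satisfies $\hat I_i=\rho(I_i)$ for all $i$. Equivalently, $\mathcal I(J_{\hat\pi})=\mathcal I(J_\pi)P_\rho$ as $0/1$ matrices, where $(P_\rho)_{jk}=\mathbf 1\{\rho(j)=k\}$.*

**Proof sketch.** By (5), corresponding unions of parent sets have equal sizes. By inclusion–exclusion, so do corresponding cells of the two Venn diagrams.

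**Theorem 2.** *Under Assumption 1 and (4), for every $K\subseteq[d_a]$ there is a $C^1$ diffeomorphism $h_K$ with $\hat s_{\hat I_K}=h_K(s_{I_K})$. In particular, for $h=h_{[d_a]}$ and any $\rho$ as in Theorem 1,*

$$
C=\hat s_{\rho(I_{\mathrm A})}=h(s_{I_{\mathrm A}}).
$$

**Proof sketch.** Equation (5) makes $s_{I_K}$ a function of $\hat s_{\hat I_K}$. Multiplying it by $P^{-1}$ gives the reverse dependence.

**Implication.** The permutation plays no part in constructing $h$. Only the case $K=[d_a]$ of (5) is needed, and this gives the exact amount of sparsity that block recovery requires.

**Corollary 1.** *Under Assumption 1, $C=h(s_{I_{\mathrm A}})$ for some $C^1$ diffeomorphism $h$ if and only if $|\hat I_{\mathrm A}|\le|I_{\mathrm A}|$.*

This condition counts the nonzero columns of $J_{\hat\pi}$, as Lachapelle et al. (2023) do for linear predictors. Cheng et al. penalize columns in their synthetic experiments as a surrogate for (4). Under Assumption 1, the column constraint is itself enough for block recovery, and it is strictly weaker than (4) (Appendix B.2).

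## 4 Conclusion

Both identification theorems of Cheng et al. (2026) come from the fact that an injective linear map between spaces of equal finite dimension is onto. Applied before any relabeling, it recovers the action-relevant block without a determinant, a permutation or a block inverse. The main limitation is inherited from the original statement: Assumption 1 constrains the estimated process as well as the true one, and its support inclusion cannot be dropped (Appendix B.2).

## A Proofs

### A.1 Proof of Proposition 1

Fix $i$. Jacobian entries outside the support vanish everywhere, so each $v_l$ lies in $E_{I_i}$ and, by Assumption 1, each $v_lM$ lies in $E_{\hat I_i}$. The $|I_i|$ independent vectors $v_l$ form a basis of $E_{I_i}$. Hence $E_{I_i}M\subseteq E_{\hat I_i}$.

Since $\mathcal I(M)=\mathcal I(P)$, every zero of $M$ is a zero of $P(\hat s)$ for all $\hat s$. By (2), the inclusion therefore holds with $P(\hat s)$ in place of $M$, which is (3). Its left side has dimension $|I_i|$ because $P(\hat s)$ is invertible, so $|I_i|\le|\hat I_i|$. ∎

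### A.2 Proof of Proposition 2

The inequalities $|I_i|\le|\hat I_i|$ and (4) force $|I_i|=|\hat I_i|$ for every $i$. The two sides of (3) then have the same dimension, so $E_{I_i}P(\hat s)=E_{\hat I_i}$. Summing these subspaces over $i\in K$ gives (5). ∎

### A.3 Proof of Theorem 1

Let $\mathrm{ch}(j)=\{i:j\in I_i\}$ be the children of coordinate $j$, and let $N(K)$ count the $j\in[n]$ with $\mathrm{ch}(j)=K$. Define $\widehat{\mathrm{ch}}$ and $\hat N$ from the sets $\hat I_i$ in the same way.

Write $K^c=[d_a]\setminus K$. We have $\mathrm{ch}(j)\subseteq K$ exactly when $j\notin I_{K^c}$. Taking dimensions in (5) therefore gives, for every $K$,

$$
\sum_{L\subseteq K}N(L)=n-|I_{K^c}|=n-|\hat I_{K^c}|=\sum_{L\subseteq K}\hat N(L).
$$

Induction on $|K|$, starting from $K=\emptyset$, yields $N(K)=\hat N(K)$. So some permutation $\rho$ satisfies $\widehat{\mathrm{ch}}(\rho(j))=\mathrm{ch}(j)$ for all $j$. This says that $j\in I_i$ if and only if $\rho(j)\in\hat I_i$, which is the claim in both of its forms. ∎

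### A.4 Proof of Theorem 2

Write $S=I_K$ and $T=\hat I_K$.

*Step 1 (both directions of the equality).* By (5), $E_SP(\hat s)=E_T$. Multiplying by $P(\hat s)^{-1}=J_\phi(s)$ gives $E_TJ_\phi(s)=E_S$. By (2), on all of $\mathbb R^n$,

$$
\frac{\partial s_j}{\partial\hat s_k}=0\quad(j\in S,\ k\notin T),\qquad
\frac{\partial\hat s_k}{\partial s_j}=0\quad(k\in T,\ j\notin S).
$$

*Step 2 (the invertible map).* A function on $\mathbb R^n$ does not depend on a coordinate in which its partial derivative vanishes identically. Thus $s_S=g(\hat s_T)$ and $\hat s_T=h_K(s_S)$ for $C^1$ maps $g$ and $h_K$. Substitution gives

$$
g(h_K(s_S))=s_S,\qquad h_K(g(\hat s_T))=\hat s_T.
$$

Both $s$ and $\hat s$ range over all of $\mathbb R^n$, so $g$ is the inverse of $h_K$.

For the last assertion, take $K=[d_a]$ and note that any $\rho$ as in Theorem 1 has $\rho(I_{\mathrm A})=\hat I_{\mathrm A}$. ∎

### A.5 Proof of Corollary 1

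Summing (3) over all $i$ gives $E_{I_{\mathrm A}}P(\hat s)\subseteq E_{\hat I_{\mathrm A}}$. If $|\hat I_{\mathrm A}|\le|I_{\mathrm A}|$, comparing dimensions makes this an equality, and the two steps of Appendix A.4 produce $h$. Conversely, the Jacobian of a diffeomorphism $h$ is invertible and hence square, so $|\hat I_{\mathrm A}|=|I_{\mathrm A}|$. ∎

## B Supplementary discussions

### B.1 Comparison with the original proof

Step numbers refer to Appendix A of Cheng et al. (2026).

| Purpose | Original proof | This proof |
|---|---|---|
| Zeros of $P$ | Span argument (Prop. 1, Steps 2–3), resumed after matching (Thm. 2, Step 1) | The same span argument, used once |
| Lower bound on the number of parents | Leibniz expansion, transfer of a nonzero term to $M$, and matching of supports (Prop. 1, Steps 4–5) | Dimension count in (3) |
| Zeros of $P^{-1}$ | Theorem 1, reordering of $P$, block determinant and block inverse (Thm. 2, Steps 1–2) | The same dimension count |
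| Construction of $h$ | Vanishing derivatives (Thm. 2, Step 3) | Unchanged |
| Permutation | Taken from the determinant and used in all three results | Taken from set sizes and used only for relabeling |

### B.2 Discussion on the main conditions

*Column sparsity is strictly weaker.* Take $n=3$, $\pi(s)=(s_1,s_2)$ and $s=(\hat s_1+\hat s_2,\ \hat s_1-\hat s_2,\ \hat s_3)$. Assumption 1 holds with $M=P$, and $I_{\mathrm A}=\hat I_{\mathrm A}=\{1,2\}$, so Corollary 1 recovers the block. The estimated mechanism has four dependencies and the true one has two, so (4) fails.

*The support inclusion is needed.* Take $n=2$, $\pi(s)=s_1+s_2^2$, $\hat s=(s_1+s_2^2,\ s_2)$ and $\hat\pi(\hat s)=\hat s_1$. The rows $J_\pi(s)=(1,2s_2)$ span $\mathbb R^2$, and (4) holds. However, $C=s_1+s_2^2$ does not determine $s_{I_{\mathrm A}}=(s_1,s_2)$. Linear independence and sparsity alone therefore do not imply Theorem 2.
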